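# Sampling Trees with $k$ Leaves by MCMC: The Threshold for Rapid Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chains that move one simplicial vertex at a time have been proposed for sampling chordal graphs. On trees, such a chain moves a leaf to a random vertex. Sun and Bezáková studied its restriction to labeled trees with $n$ vertices and exactly $k$ leaves, where $3\le k\le n-2$. In this paper we ask how its speed depends on $k$. We prove that it mixes in polynomial time if and only if $n-k=\Omega(n/\log n)$. Additionally, for each fixed $k\ge3$ we prove that the relaxation time is $\Theta(n^4)$, the mixing time in relative entropy is $\Theta(n^4\log n)$, and the uniform mixing time is $\Theta(n^5\log n)$. The total variation mixing time lies between the first two orders. In particular, the bound $O(kn\log n)$ previously stated for this chain fails at both ends of the range of $k$.

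## Introduction

Random chordal graphs serve as test inputs for algorithms on graphical models. To generate them, Sun and Bezáková (2020) proposed a chain that detaches a simplicial vertex and attaches it to a clique. They divided its state space by the number $k$ of simplicial vertices. For trees, their Lemma 2 states, with a proof sketch, that the chain restricted to one such class mixes in $O(kn\log n)$ steps. We know of no other mixing bound for this restricted chain. In this paper we show that the stated bound is incorrect, and we determine for which $k$ the chain does mix rapidly.

Leaf moves are well studied in other settings. Caraceni and Stauffer (2020) proved polynomial mixing for plane trees. Féray and Teyssier (2026) showed that the chain of Aldous (2000) on cladograms mixes in $\Theta(n^2)$ steps. The first model does not fix the number of leaves, and the second can create and delete vertices in the middle of the tree. In polymer physics, leaf moves are known as the amoeba algorithm (Seitz and Klein 1981), and the effect of branching on its speed has been studied by simulation (van der Hoek, Rosa, and Everaers 2024).

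Our general bound compares moves of large subtrees with moves of smaller ones. It loses a constant factor per scale, as does the analysis of a constrained spin model by Cancrini et al. (2015). For fixed $k$, the chain is a card shuffle on $k$ stacks. There we borrow the use of bounded generation from Shalom (1999) and Kassabov (2007). We also reveal the labels one at a time, as Morris (2009) and Hoang, Morris, and Rogaway (2012) do for other shuffles.

## Brief Preliminaries

Let $\Omega=\Omega_n^k$ be the set of trees on $\{1,\dots,n\}$ with exactly $k$ leaves, and let $\pi$ be uniform on $\Omega$. The other $m=n-k$ vertices are *internal*.

For a symmetric transition matrix $P$, the *relaxation time* $t_{\rm rel}$ is the inverse of its spectral gap. We define three mixing times, each as the first $t$ at which a condition holds for every starting state $T$:

- $t_{\rm mix}$: the total variation distance of $P^t(T,\cdot)$ from $\pi$ is at most $1/4$.
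- $t_{\rm ent}$: its relative entropy with respect to $\pi$ is at most $1/8$.
- $t_\infty$: $|P^t(T,T')/\pi(T')-1|\le1/4$ for all $T'$.

Pinsker's inequality gives $t_{\rm mix}\le t_{\rm ent}$. We use the following standard facts (Levin and Peres 2017).

**(F1)** If $\lambda_*$ is the largest modulus of a nontrivial eigenvalue, then $(t_{\rm rel}-1)\ln2\le t_{\rm mix}\le t_\infty\le\lceil\ln(4|\Omega|)/(1-\lambda_*)\rceil$.

**(F2)** If every row of $P^j$ dominates $c\nu$ for one probability measure $\nu$, the gap is at least $c/j$. The contraction rate of a path coupling (Bubley and Dyer 1997) is also a lower bound on the gap.

**(F3)** For a function $f$ on the rearrangements of a word, $\sum(f-\mathbb Ef)^2$ is at most the sum of its squared differences over pairs related by a transposition (Diaconis and Shahshahani 1981).

Write $Q(f)=\sum(f(T)-f(T'))^2$, summed over the edges of the transition graph. We use the *path method* (Diaconis and Saloff-Coste 1993). Suppose weighted pairs of states are joined by random paths of length at most $L$, and the expected weight through each edge is at most $W$. Then the weighted sum of squared differences over the pairs is at most $LWQ(f)$.

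## Results

**Algorithm 1** One step of the chain on $\Omega_n^k$

```
Choose distinct vertices u, y uniformly at random.
if u is a leaf then
    Replace the edge at u by the edge uy.
    Undo the change unless the tree has k leaves.
```

A *move* is a step that changes the tree. Every move is reversible and has probability $1/N$, where $N=n(n-1)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all large $n$ and all $3\le k\le n-2$,*
$$n^{-C}e^{n/(n-k)}\le t_{\rm mix}\le n^Ce^{Cn/(n-k)}.$$
*Hence the mixing time is polynomial if and only if $n-k=\Omega(n/\log n)$.*

**Theorem 2.** *For fixed $k\ge3$, with constants depending on $k$,*
$$t_{\rm rel}=\Theta(n^4),\qquad t_{\rm ent}=\Theta(n^4\log n),\qquad t_\infty=\Theta(n^5\log n).$$
*In particular, $t_{\rm mix}$ is $\Omega(n^4)$ and $O(n^4\log n)$.*

Both proofs use the following operations. Deleting an edge $bx$ leaves a *branch* $B$ rooted at $b$, and we call $x$ its *base*. A *relocation* $(T,B,T')$ replaces $bx$ by another edge $by$ with $y\notin B$, keeping $k$ leaves. It is *inner* if $\deg x\ge3$ and $y$ is internal. It is *outer* if $\deg x=2$ and $y$ is a leaf. There are no other cases, and moves are exactly the relocations of single leaves.

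The *leg* of a leaf is the path from it up to, but excluding, the nearest vertex of degree at least three. Its length is its number of vertices. A *transfer* is an outer move, which takes the tip of one leg to the tip of another. A *pour* is a run of transfers from one leg to another.

A whole leg can be relocated in at most $2n$ moves: pour all but its last vertex onto another leg, move that vertex, and pour the rest back. Pouring only reverses a path, so all trees on the way differ from the first in $O(1)$ edges.

### Any number of leaves

Here all constants are absolute, and $\Lambda$ denotes any quantity bounded by $n^{O(1)}e^{O(n/m)}$. Fix a function $f$ and write $Q=Q(f)$. The *cost* of a pair of trees is $(f(T)-f(T'))^2$.

Give each leaf mass $1/k$ and each internal vertex mass $1/m$. The whole tree has mass $2$, and each vertex has mass at most $\delta=1/\min(k,m)$. Write $|B|$ for the mass of a branch. A relocation is *admissible* if $|B|\le1/4$, or if it is inner and at least $m/4$ internal vertices lie outside $B$. The reverse of an admissible relocation is admissible.

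**Lemma 1.** *The admissible relocations with $|B|\le3000\delta$ have total cost at most $\Lambda Q$.*

*Proof.* The branch has at most $3000$ leaves or at most $3000$ internal vertices. So at most $3000$ of its vertices have a leaf child. Call a vertex outside $B$ *safe* if it is internal in both $T$ and $T'$. There are at least $m/4$ safe vertices.

Keep one leaf child of each vertex of $B$ that has one. Move the other leaf children, in increasing order, to independent uniform safe vertices. What remains of $B$ has at most $3000$ leaves. While it has two or more, relocate one of its legs to a fixed safe vertex.

The remainder is now a path. In the inner case it is a leg, and we relocate it to $y$. In the outer case we pour it onto a leaf other than $y$, and from there onto $y$. Finally, we restore the legs and leaves in reverse order.

This takes $O(n)$ moves. Every tree on the way is within $O(1)$ edges of a tree $S$ obtained from $T$ or $T'$ by displacing a set $J$ of leaves. Given $S$ and $J$, the former parents can be chosen in $n^{O(1)}3000^{\#J}$ ways. The displacement has probability at most $(4/m)^{\#J}$. Summing over $J$, the weight through any move is at most $n^{O(1)}(1+12000/m)^n\le\Lambda$. The path method finishes the proof. □

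We now pass to large branches. Bounding each relocation separately would lose a polynomial factor at every scale. We instead control the total weight with which each *vertex* is moved.

**Lemma 2.** *All admissible relocations together have cost at most $\Lambda Q$.*

*Proof.* Give nonnegative weights to the admissible relocations. For a tree $S$ and a vertex $u$, the *out-load* is the total weight of those that start at $S$ and have $u\in B$. The *in-load* is the same sum over those that end at $S$. Let $\Phi(s)$ be the largest weighted cost when all loads are at most $1$ and only branches of mass at most $s$ have positive weight. Unit weights have loads at most $2n^2$, so it suffices to bound $\Phi(2)$.

Put $\theta=0.995$. We claim that for $3000\delta\le s\le2$,
$$\Phi(s)\le\Lambda Q+C_s\sum_{i\ge1}\theta^{-i}\Phi(\theta^is),\tag{1}$$
where $C_s=O(1)$ if $s\le1/4$, and $C_s=n^{O(1)}$ otherwise.

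*Choosing pieces.* Relocations with $|B|\le\theta s$ contribute at most $\Phi(\theta s)$. Consider one with $\theta s<|B|\le s$. Put $\sigma=s/100\ge30\delta$. Call a branch *critical* if its mass is at least $\sigma$ and all its proper descendant branches have mass below $\sigma$. Choose a critical branch $D\subseteq B$ by a rule depending only on the rooted tree $B$. Let $v$ be its root.

(a) If $|D|\le10\sigma$, then $D$ is the only *piece*.

(b) Otherwise, consider the branches rooted at the children of $v$. Either those rooted at leaves or those rooted at internal vertices have total mass at least $4\sigma$. Take pieces from such a class, in increasing order of their roots, until their total mass lies in $[\sigma,2\sigma)$. The branch $D$ stays critical while these pieces are removed.

*Routing.* Relocate the pieces one at a time to independent uniform vertices outside $B\cup\{x,y\}$. The targets are leaves for an outer relocation, which occurs only in case (a), and internal vertices otherwise.

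Since $k,m\ge1500$, at least $m/5$ internal targets exist. At least $k/2$ leaf targets exist if $|B|\le1/4$. If $|B|>1/4$, then $x$ and $y$ are internal, so at least one leaf target exists.

Next relocate the remainder $B'$ from $x$ to $y$, and bring the pieces back in reverse order. We have $|B'|\le|B|-\sigma+\delta\le\theta s$, and each piece has mass at most $s/10\le1/5$. All these relocations are therefore admissible.

Give each new relocation the expected total weight of the routes using it. The return trip is the reverse of the same procedure started from $T'$. So it suffices to bound both loads of the outgoing pieces, and the out-load of the remainders.

*Loads.* Suppose first that $s\le1/4$. In any tree, two branches of mass at most $1/4$ are nested or disjoint. The critical ones among them are thus disjoint, and there are at most $2/\sigma$ of these.

Fix $S$ and $u$. Let $B^*$ be the largest branch of $S$ of mass at most $s$ containing $u$; if there is none, the loads vanish. The original relocations that start at a given $T$ and move $u$ have total weight at most $1$. We therefore count the ways to recover $T$ from $S$, each multiplied by the probability of the chosen targets.

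In case (a):

- The out-load of pieces is at most $1$, since $S=T$.
- For their in-load, $u$ determines $D$. Its former base is one of $k$ leaves or $m$ internal vertices. This gives at most $k(2/k)+m(5/m)=7$.
- For a remainder, $D$ has at most $2/\sigma$ choices and its former base lies in $B^*$. This gives at most $(2/\sigma)\big(sk(2/k)+sm(5/m)\big)=1400$.

In case (b), let $J$ be the set of roots already displaced. The temporary edge of each is the first edge on its path to $v$. So $S$, $v$, and $J$ determine $T$. The targets have probability at most $(5/m)^{\#J}$. If the roots are internal, the sum over $J$ is at most $(1+5/m)^m\le e^5$. Hence:

- For the out-load of pieces, $u$ determines $v$, because $D$ stays critical. This gives at most $e^5$.
- For their in-load, the last root has at most $\sigma m$ choices, because its branch contains $u$ and has mass below $\sigma$. The vertex $v$ has at most $2/\sigma$ choices. This gives at most $\sigma m(5/m)(2/\sigma)e^5=10e^5$.
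- For a remainder, $v$ is the root of one of at most $100$ critical branches in $B^*$. This gives at most $100e^5$.

If the pieces in case (b) are leaves, there are at least $\sigma k$ of them. Since $\sigma m\ge30$, the remainders have load at most
$$100\sum_{j\ge\sigma k}\binom kj\Big(\frac5m\Big)^j\le100\sum_{j\ge1}\Big(\frac{5e}{\sigma m}\Big)^j\le100.$$
The relocations of these leaves are single moves. Each receives weight $O(n(1+5/m)^k)\le\Lambda$, and we charge them directly to $Q$.

If $s>1/4$, we bound the number of choices of each branch or vertex above by $2n$, and the probability of a leaf target by $1$. The sums over $J$ are unchanged, so the loads are $n^{O(1)}$.

*Summing.* Along one route, the relocated masses $w_j$ sum to at most $2s$. By Cauchy–Schwarz, the original cost is at most $\sum_j(2s/w_j)\cdot(\text{cost of step }j)$. Grouping the steps by $w_j\in(\theta^{i+1}s,\theta^is]$ proves (1).

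We have $\Phi(s)=0$ for $s<1/n$. By Lemma 1, the terms of (1) with $\theta^is<3000\delta$ can therefore be absorbed into $\Lambda Q$. Choose a constant $A$ with $C_s\sum_{i\ge1}\theta^{(A-1)i}\le1/2$ for $s\le1/4$. Induction gives $\Phi(s)\le2\Lambda Q\,(s/(3000\delta))^A$ for $3000\delta\le s\le1/4$. Since $1/\delta\le n$, this loses only a polynomial factor. A bounded number of further uses of (1) reaches $s=2$. □

**Lemma 3.** *For every constant $d$ there is a $k_0$ with the following property. If $k\ge k_0$, the pairs $T,T'$ that have the same leaves and differ in at most $d$ edges have total cost at most $\Lambda Q$.*

*Proof.* We join $T$ to $T'$ by $n^{O(1)}$ moves and admissible relocations, staying within $O(1)$ edges of $T$. Each step then serves $n^{O(1)}$ pairs, and Lemma 2 applies.

First we set aside $h$ *spare* legs, where the constant $h$ is chosen below. The differing edges have at most $4d$ endpoints. So all but at most $12d$ legs of $T$ are legs of $T'$ with the same base. Legs are disjoint, so for large $k_0$ some common leg has at most $m/(2h)$ internal vertices. Delete it from both trees, and repeat until $h$ legs are deleted.

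The resulting trees $T_0,T_0'$ have the same leaves. Their common set $I$ of internal vertices has size at least $m/2$. In both $T$ and $T'$, relocate the spares, in the order chosen, to one fixed vertex of $I$.

We transform $T_0$ into $T_0'$, ignoring the number of leaves for now. Move each leaf whose neighbor differs. Then perform at most $d$ edge exchanges on the spanning tree induced on $I$.

Suppose an exchange replaces $bx$ by $b'y$, where $b,b'$ lie on a side of the cut containing at most half of $I$. Let $b=v_1,\dots,v_j=b'$ be the path between them. Reattach $v_j$, with its descendants, to $y$. Then reattach $v_{j-1}$, with its remaining descendants, to $v_j$, and continue down to $v_1$. At least $m/4$ vertices of $I$ lie outside each moved branch.

Every intermediate tree differs from $T_0$ in $O(d)$ edges. Call a vertex of $I$ *exposed* when it has degree one, and choose $h$ so that at most $h/2$ are exposed at a time. Before each reattachment, keep one spare on each exposed vertex, and relocate other spares to the vertices about to be exposed. The leaf set of the full tree then never changes. So each reattachment is an admissible inner relocation. Finally, gather the spares at the fixed vertex again. □

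*Proof of Theorem 1.* We use the bijection of Eğecioğlu and Remmel (1986) between trees and maps $g:\{2,\dots,n-1\}\to\{1,\dots,n\}$. Let $c_1<\dots<c_j$ be the minima of the cycles of $g$. Join $i$ to $g(i)$ for each $i$ other than these minima. Then join $1$ to $g(c_1)$, each $c_i$ with $i<j$ to $g(c_{i+1})$, and $c_j$ to $n$. If there is no cycle, join $1$ to $n$.

Vertex $v$ gets degree $1+\#g^{-1}(v)$. So the trees with internal set $I$ correspond to the surjections onto $I$. Changing one value of $g$ destroys at most one cycle and creates at most one. It therefore changes $O(1)$ edges, as observed by Paulden and Smith (2006). Let $d$ bound the effect of changing two values. For $k<k_0$ the upper bound follows from Theorem 2, whose proof is independent. Assume $k\ge k_0$.

*A fixed internal set.* Resample each value of $g$ from $I$ at rate one, provided that its fiber has at least two elements. The fiber sizes form a Markov chain in which a fiber of size $c$ emits an element at rate $c\,\mathbf 1_{c\ge2}$. For $c\ge1$, raising $c$ by one raises this rate by at least one.

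Take two size vectors that differ in the place of one element, and couple their common jumps. The two surplus elements can jump together at rate at least one, which makes the vectors equal. A lone jump of a surplus element does not increase the distance. By (F2), this chain has gap at least one.

Averaging $f$ over rearrangements of $g$ does not increase the Dirichlet form of the resampling chain. The variance given the fiber sizes is controlled by (F3). Thus, if $a_I$ is the mean of $f$ on the class $I$ and $V_I=\sum(f-a_I)^2$ over that class, Lemma 3 gives $\sum_IV_I\le\Lambda Q$.

*Changing the internal set.* Let $Z(a,b)$ count the surjections from $a$ points to $b$ points. Each class has size $Z=Z(n-2,m)$. Let $I'=I-x+y$, and fix $u\notin I\cup I'$. In exactly $Z'=Z(n-3,m-1)$ trees of class $I$, the vertex $x$ has degree two and is adjacent to $u$. Moving $u$ to $y$ maps these injectively into class $I'$. Hence
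$$Z'(a_I-a_{I'})^2\le3(V_I+V_{I'}+Q_{I,I'}),$$
where $Q_{I,I'}$ is the part of $Q$ between the two classes. Since $Z(a+1,b)\ge bZ(a,b)$,
$$Z=\sum_{j\ge1}\binom{n-2}jZ(n-2-j,m-1)\le Z'(m-1)\Big(1+\frac1{m-1}\Big)^{n}\le\Lambda Z'.$$
Apply (F3) to the function $I\mapsto a_I$. This gives $\sum_T(f-\mathbb Ef)^2\le\Lambda Q$, so $t_{\rm rel}\le\Lambda$. The holding probability is at least $2/n$, so (F1) gives $t_{\rm mix}\le\Lambda$.

*Lower bound.* We may assume $n/m\ge2\ln n$. A uniform map into $I$ is then surjective with probability at least $1/2$. So vertex $1$ has degree two with probability at most $2n(1-1/m)^{n-3}=O(ne^{-n/m})$. Only from such a tree can it turn into a leaf. The indicator that it is a leaf has variance at least $n^{-2}$. Hence $t_{\rm rel}=\Omega(n^{-3}e^{n/m})$, and (F1) applies. □

### A fixed number of leaves

From here on $k$ is fixed, $n$ is large, and $\lesssim$ hides constants depending on $k$.

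For the upper bounds we number the leaves $1,\dots,k$. In a transfer $i\to j$, the moved vertex takes number $j$ and its former neighbor takes number $i$. Other moves keep the numbers. This chain is symmetric and projects onto the original one, so it suffices to bound it. We keep the notation $\Omega,\pi,P$, and set $\mathcal E(f)=Q(f)/|\Omega|$.

A *shape* $\omega$ is a numbered tree with its vertex labels erased, and its vertices are *positions*. Each shape has $n!$ labelings, since an automorphism fixing all leaves is trivial. Suppressing the vertices of degree two leaves at most $2k-3$ edges, so there are $O(n^{2k-4})$ shapes.

Let $\ell_i$ be the length of leg $i$. Let $G$ be the event that $\ell_3\ge0.9n$ and all legs have length at least three.

**Lemma 4.** *Let $W\ge0$ be supported on pairs related by a pour or a leg relocation, with row and column sums $O(1)$. Then*
$$\mathbb E_T\sum_{T'}W(T,T')(f(T)-f(T'))^2\lesssim n^2\mathcal E(f).$$

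*Proof.* Each pair is joined by at most $2n$ moves. Every tree on this path is obtained from $T$ or from $T'$ by one pour. So the weight through any move is $O(n)$. □

**Lemma 5.** *We have $\pi(G)\gtrsim1$. If $a$ depends only on the shape, then $\operatorname{Var}a\lesssim n^2\mathcal E(a)$.*

*Proof.* Consider a chain that picks one of the following operations uniformly: do nothing; resample the base of leg $i$; or resample among all trees reachable by a pour between legs $i$ and $j$. It is symmetric and projects onto shapes. By Lemma 4 and (F2), it suffices to reach a common distribution of shapes in $O(1)$ steps with probability $\gtrsim1$.

Every shape contains a path with at least $n/(2k)$ edges whose interior vertices have degree two. Keep one leaf on one side of this path. Relocate the other legs on that side to the far half of the path. The kept leg now contains the near half. One more pour, if needed, gives $\ell_1\ge n/(10k)$. All this has probability $\gtrsim1$.

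Let $w=\lfloor n/(100k^2)\rfloor$. For each $j\notin\{1,3\}$, prescribe integers $d_j\in(jw,(j+1)w]$ and $l_j\in[3,w]$. Relocate each such leg $j$ to the vertex of the old leg $1$ at distance $d_j$ from its tip. Leg $3$ now has length at least $n/(20k)$. Pour between legs $j$ and $3$ to make $\ell_j=l_j$.

Each prescribed outcome has probability $\gtrsim n^{-(2k-4)}$. The outcomes are $\gtrsim n^{2k-4}$ distinct shapes. They lie in $G$ and do not depend on the starting shape. This proves both claims. □

We turn to the labels. For a set $Y$ of positions of $\omega$, let $e_\omega(Y)$ be the $L^2$ distance, over the labelings of $\omega$, from $f$ to the functions invariant under rearranging the labels in $Y$. Put $r=\lceil3n/4\rceil$. When $\ell_j>r$, let ${\rm top}_j$ be the $r$ positions of leg $j$ nearest its tip.

**Lemma 6.** $\mathbb E[\mathbf 1_{\ell_j>r}\,e_\omega({\rm top}_j)^2]\lesssim n^2\mathcal E(f)$.

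*Proof.* A *pass* deals these $r$ labels onto two other legs and brings them back in any interleaving. It takes $2r$ transfers and restores the shape. It can realize any rearrangement that preserves the order within each of two classes. For three classes, four passes suffice: two sort by class, and two undo a sorting.

Fix the shape and the labels elsewhere. Give the $r$ labels independent uniform keys $U_i\in[0,1)$ and arrange them by key, so that $f$ becomes a function $g(U)$. Let $U'=U+\alpha\varepsilon\bmod1$, where $\alpha\in[0,1)$ and $\varepsilon\in\{0,1\}^r$ are independent and uniform. By Parseval's identity,
$$\mathbb E(g(U')-g(U))^2=2\sum_{\xi\in\mathbb Z^r}|\hat g(\xi)|^2\Pr(\xi\cdot\varepsilon\ne0)\ge\operatorname{Var}g,$$
since the probability is at least $1/2$ for $\xi\ne0$.

The induced rearrangement of positions is independent of the initial arrangement. It preserves order within three classes: unshifted keys, shifted keys that wrap around, and other shifted keys. So it is realized by a word of at most $8r$ transfers. Each prefix of a fixed word acts injectively on trees, so its paths use each edge $O(n)$ times. Apply the path method to each word and average. □

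**Lemma 7.** *Every $f$ satisfies $\operatorname{Var}f\lesssim n^2\mathcal E(f)$.*

*Proof.* Let $\omega\in G$. Put $Y_3={\rm top}_3$. For $j\ne3$, let $Y_j$ be the first $r$ positions on the path from leaf $j$ to leaf $3$. These $k$ sets cover all positions.

Fix $j\ne3$. Relocate each leg other than $j$ and $3$ to a uniform vertex of that path at distance between $1$ and $n/10$ from leaf $3$. Afterwards $\ell_j>r$, and $Y_j$ has become ${\rm top}_j$. Each step depends only on the shape, and multiplies the maximum density with respect to $\pi$ by at most $11$. Lemmas 4 and 6 and the triangle inequality give
$$\mathbb E[\mathbf 1_G\,e_\omega(Y_j)^2]\lesssim n^2\mathcal E(f)\qquad(1\le j\le k).\tag{2}$$

Every permutation of positions is a product of $O(1)$ permutations, each supported in some $Y_j$. To see this, write it as a product of two involutions. Divide each involution into $O(1)$ groups of at most $n/6$ transpositions $(a_i\,b_i)$, with all $a_i$ in one $Y_j$ and all $b_i$ in one $Y_{j'}$. The set $Y_j\cap Y_{j'}$ has at least $n/2$ elements, so it contains distinct $c_i$ avoiding all these $a_i,b_i$. Then
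$$\prod(a_i\,b_i)=\prod(a_i\,c_i)\prod(b_i\,c_i)\prod(a_i\,c_i).$$

Let $a(\omega)$ and $v(\omega)$ be the mean and standard deviation of $f$ on the shape $\omega$. The displacement $\|f\circ\gamma-f\|$ is subadditive in the permutation $\gamma$. It is at most $2e_\omega(Y)$ when $\gamma$ is supported in $Y$, and its mean square over all $\gamma$ is $2v(\omega)^2$. So (2) gives $\mathbb E[\mathbf 1_Gv^2]\lesssim n^2\mathcal E(f)$.

A move between shapes matches their labelings bijectively, so $\mathcal E(a)+\mathcal E(v)\le\mathcal E(f)$. By Lemma 5,
$$\operatorname{Var}f=\operatorname{Var}a+\mathbb Ev^2\lesssim\operatorname{Var}a+\operatorname{Var}v+\mathbb E[\mathbf 1_Gv^2]\lesssim n^2\mathcal E(f).\qquad□$$

Together with (F1), this only gives mixing in $O(n^5\log n)$ steps. To gain a factor of $n$, we need estimates for one and two labels. Let $A_1$ be the event that $G$ holds and label $1$ is at leaf $1$. Let $A_2\subseteq A_1$ require also that label $2$ is at leaf $2$.

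**Lemma 8.** *For $p\in\{1,2\}$, we have $(\mathbb E[f\mid A_p]-\mathbb Ef)^2\lesssim n^2(\log n)^{p-1}\mathcal E(f)$.*

*Proof.* Start from a uniform $X_0\in A_p$, and let $X_t$ follow $t\le n/2$ transfers out of leg $3$. For $p=1$, all go to leg $1$. For $p=2$, choose between legs $1$ and $2$ by an independent Pólya urn, so that the number sent to leg $1$ is uniform on $\{0,\dots,t\}$.

The depths of labels $1,\dots,p$ record how many transfers went to each leg. So the laws of the $X_t$ have disjoint supports. Since each word is injective, $X_t$ has density $\lesssim D_t=n^p/(t+1)^{p-1}$ with respect to $\pi$.

Let $\mathcal E_t$ be the part of $\mathcal E(f)$ between the supports at times $t$ and $t+1$. Then $|\mathbb Ef(X_{t+1})-\mathbb Ef(X_t)|\lesssim\sqrt{D_t\mathcal E_t}$. By Cauchy–Schwarz,
$$(\mathbb Ef(X_t)-\mathbb Ef(X_0))^2\lesssim\mathcal E(f)\sum_{i\le n/2}D_i\lesssim n^2(\log n)^{p-1}\mathcal E(f).$$
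For $t$ uniform in $[n/4,n/2]$, the law of $X_t$ has bounded density. Its mean of $f$ is therefore within $O(\sqrt{\operatorname{Var}f})$ of $\mathbb Ef$. Lemma 7 completes the proof. □

**Lemma 9.** $t_{\rm ent}\lesssim n^4\log n$.

*Proof.* Let $K=P^N$ and $\mathcal D(f)=\langle f,(I-K)f\rangle$. The eigenvalues $\lambda$ of $N(I-P)$ lie in $[0,2kn]$, so $1-(1-\lambda/N)^N\ge\lambda/(1+\lambda)$. For mean-zero $\varphi$, this gives
$$\|\varphi\|_*^2:=\langle\varphi,(I-K)^{-1}\varphi\rangle\le\|\varphi\|^2+\sup_f\frac{\langle\varphi,f\rangle^2}{\mathcal E(f)}.$$
Write $\varphi_A=\mathbf 1_A/\pi(A)-1$. Lemmas 7 and 8 yield
$$\operatorname{Var}f\lesssim n^2\mathcal D(f),\qquad\|\varphi_{A_1}\|_*^2\lesssim n^2,\qquad\|\varphi_{A_2}\|_*^2\lesssim n^2\log n.\tag{3}$$

*Switches.* On $G$, the transfers $1\to3$, $2\to1$, $3\to2$ exchange the labels of leaves $1$ and $2$. Call the result $\tau T$. Every tree on this path has at most $k^2$ available moves. Hence $K(T,T)$ and $K(T,\tau T)$ are at least a constant $\beta>0$.

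We can therefore generate a step of $K$ as follows. On $G$, with probability $2\beta$, perform a *switch*, which applies $\tau$ according to a fair coin. The remaining part of $K$ is symmetric and invariant under relabeling. It chooses a new shape and a bijection of positions, with probabilities depending only on the current shape. Call the record of these bijections and of the switch times the *environment*. It is independent of the coins.

*Revealing labels.* There are polynomially many shapes. By (3), after $O(n^2\log n)$ steps of $K$ their law has density at most $1.01$. From then on the shape contributes at most $0.01$ to the relative entropy. Restart the clock at this point, and order the labels uniformly at random.

For $2\le q\le n$, call the first $q$ labels *hidden*. Condition on the initial tree, the order, the environment, and the trajectories of all other labels. The coins at switches between two hidden labels remain independent and fair. Let $p_t$ be the conditional law of the position of the $q$th label. It is supported on the $q$ hidden positions.

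Relative entropy is convex and is at most the $\chi^2$ divergence. So, by the chain rule, the labels contribute at most
$$\sum_{q=2}^n\mathbb E\Big[q\sum_xp_t(x)^2-1\Big]\le2\sum_{q=2}^n\chi_q(t).\tag{4}$$
Here $\chi_q(t)$ is the same expectation for a uniform initial shape. It is nonincreasing in $t$, because $p_t$ changes only by permutations and averaging.

*Two copies.* Consider states $(\omega,F,x,x')$, where $F$ is a set of $q$ positions and $x,x'\in F$ may coincide. Bijections act on all coordinates. At a switch between two positions of $F$, the points $x$ and $x'$ use independent coins. At any other switch, one coin acts on all coordinates.

This defines a symmetric chain $\tilde K$ that follows two conditionally independent copies of the $q$th label. Therefore
$$\chi_q(t)=\langle\psi,\tilde K^t\psi\rangle,\qquad\psi=q\mathbf 1_{x=x'}-1,\qquad\|\psi\|^2=q-1.$$
We claim that its gap $\gamma_q$ satisfies
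$$1/\gamma_q\lesssim n^2\big(1+(\log n)/q\big).\tag{5}$$

Let $z$ be a function on these states, with Dirichlet form $\tilde{\mathcal D}$. For a labeled tree, let $x_i$ be the position of label $i$ and let $F=\{x_1,\dots,x_q\}$. Define $g=z(\omega,F,x_1,x_1)$ and $h=z(\omega,F,x_1,x_2)$. The diagonal has probability $1/q$, so
$$\operatorname{Var}z\le\tfrac1q\operatorname{Var}g+\operatorname{Var}h+\tfrac1q(\mathbb Eg-\mathbb Eh)^2.\tag{6}$$
Moreover,
$$\tfrac1q\mathcal D(g)+\mathcal D(h)+n^{-2}\,\mathbb E[(g-h)^2\mid A_2]\lesssim\tilde{\mathcal D}.\tag{7}$$
For the first two terms, every transition that $K$ induces on the arguments of $g$ or $h$ occurs in $\tilde K$ with at least half the probability. For the third, $\pi(A_2)\gtrsim n^{-2}$, and on $A_2$ the chain $\tilde K$ goes from $(x_1,x_2)$ to $(x_1,x_1)$ with probability at least $\beta/2$.

For $2\le y\le n$, let $\varphi_y$ be $\varphi_{A_2}$ with label $y$ in place of label $2$. By symmetry, these functions have equal $*$-norms and equal pairwise $*$-inner products. Their average is $\varphi_{A_1}$, so the common inner product is at most $\|\varphi_{A_1}\|_*^2$. By (3), the average $\bar\varphi$ of $\varphi_2,\dots,\varphi_q$ has $\|\bar\varphi\|_*^2\lesssim n^2(1+(\log n)/q)$.

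The function $g$ is symmetric in labels $2,\dots,q$. Hence
$$(\mathbb E[g\mid A_2]-\mathbb Eg)^2=\langle g,\bar\varphi\rangle^2\lesssim n^2\big(1+(\log n)/q\big)\mathcal D(g).$$
Also, $(\mathbb E[h\mid A_2]-\mathbb Eh)^2\lesssim n^2\log n\,\mathcal D(h)$ by (3). With (7), these bounds give $(\mathbb Eg-\mathbb Eh)^2\lesssim n^2(q+\log n)\tilde{\mathcal D}$. Substituting this and (3) into (6) proves (5).

Since $\chi_q$ is nonincreasing, we may average it over earlier times with binomial weights:
$$\chi_q(t)\le\Big\langle\psi,\Big(\frac{I+\tilde K}2\Big)^t\psi\Big\rangle\le qe^{-\gamma_qt/2}.$$
For $t=\lceil An^2\log n\rceil$, this is at most $qe^{-cA\min(q,\log n)}$ for some $c>0$. A large constant $A$ makes (4) smaller than $0.1$. Each step of $K$ is $N$ steps of $P$, which proves the lemma. □

*Proof of Theorem 2.* Lemma 7 gives $t_{\rm rel}\lesssim n^4$, and Lemma 9 bounds $t_{\rm ent}$. The eigenvalues of $P$ are nonnegative and $\ln|\Omega|\lesssim n\log n$. So (F1) gives $t_\infty\lesssim n^5\log n$.

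For the lower bounds, return to unnumbered trees. Fix a tree on $\lceil n/2\rceil$ of the vertices, made of $k$ legs of length at least two with a common base. Let $E$ be the set of trees obtained by extending its legs with paths on the remaining vertices. Since $|\Omega|\ge n!/k!$,
$$\pi(E)\le k!\,n^k\lfloor n/2\rfloor!/n!\le e^{-cn\log n}.$$

Let $f$ be the length of the shortest extension on $E$, and zero elsewhere. A tree with $f>0$ has at most $k^2$ moves, and each changes $f$ by at most one. So $\mathcal E(f)\lesssim\pi(E)$. The extension lengths form a uniform weak composition of $\lfloor n/2\rfloor$ into $k$ parts, so $\mathbb Ef^2\gtrsim n^2\pi(E)$. Since $\operatorname{Var}f\ge(1-\pi(E))\mathbb Ef^2$, we get $t_{\rm rel}\gtrsim n^4$.

The same function shows that the submatrix of $P$ on $E$ has an eigenvalue at least $1-O(n^{-4})$. Start from a maximizer $T$ of its nonnegative top eigenvector. Then $P^t(T,E)\ge e^{-Ct/n^4}$ for all $t$.

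This probability exceeds $2\pi(E)$ for $t\le c'n^5\log n$, so $t_\infty\gtrsim n^5\log n$. The relative entropy is at least
$$P^t(T,E)\ln\frac1{\pi(E)}-\ln2\ge c\,e^{-Ct/n^4}n\log n-\ln2.$$
This exceeds $1/8$ for $t\le n^4\ln n/(2C)$, so $t_{\rm ent}\gtrsim n^4\log n$. □

For fixed $k$, we have not determined whether the factor $\log n$ is needed in total variation. The constant in Theorem 1 is large and not optimized. Our results concern trees only and do not cover treewidth two or more.
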